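# Bypassing the Ambient Dimension Without Public Data: Private Release of Any Continuous Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of differentially private training usually grows polynomially with the number of parameters $p$. Known ways around this rely on public data, on linear structure, or on a particular optimizer. We show that low dimensionality alone is enough.

Consider any training procedure that depends continuously on the weights of its examples. Suppose the models it can produce on the given dataset form a $k$-dimensional set, which may be curved and is not known in advance. We give a private algorithm that outputs, to precision $\gamma$, *a model that the procedure itself returns* after $\tilde O(k^2/\epsilon)$ examples are down-weighted. This number depends only logarithmically on $p$ and $1/\gamma$, and it is optimal for small $\delta$. No convexity, sensitivity bound or public data is needed. The proof uses the Borsuk–Ulam theorem.

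We apply the method to losses whose gradients span a moving subspace of rank $k$. We also show that a globally stable learner with sample size $n_0$ yields a private learner whose sample size grows as $\log n_0$, where the standard reduction is linear in $n_0$. Our algorithms are not computationally efficient.

## 1 Introduction

Much of machine learning consists of running a training procedure on examples $z_1,\dots,z_n$ and publishing the resulting model $w\in\mathbb R^p$. Typically the procedure tries to minimize an empirical risk $\frac1n\sum_i\ell(w,z_i)$. When the examples describe people, the published model can expose them.

*Differential privacy* (DP) (Dwork et al., 2006) prevents this by limiting the effect of each example on the output distribution. Its price grows with the ambient dimension. For convex Lipschitz losses, noisy gradient descent has excess risk $\tilde O(\sqrt p/(n\epsilon))$, and this is optimal in the worst case (Bassily et al., 2014).

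Zhou, Wu and Banerjee (2020) proposed to avoid this price by exploiting the low-dimensional structure seen in training. They project noisy gradients onto a subspace estimated from public data. Their analysis needs an eigen-gap and a complexity bound on the set of possible iterates. They ask whether the public data can be removed, and whether rank-dependent guarantees extend beyond generalized linear problems. Behind both questions lies a broader one:

> If the models that training could produce on our data form a low-dimensional set, about which nothing else is known, can we privately release one of them?

Two obstacles arise. The set is itself private, so we cannot project onto it. It is also non-convex in general, so averaging models or adding noise takes us off it.

We show that the answer is yes whenever training depends continuously on the example weights. The method treats the learner as a black box and has two components.

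*1) Central model identification.* We prove that a single model can be reproduced without any chosen $t$ examples, by adjusting the weights of about $kt$ others.

*2) Private selection.* We score each point by the number of examples that must be withheld before the learner can no longer reach it. We then sample according to this score.

**Private release of any continuous learner.** Let $\mathcal W_\lambda(S)$ be the set of models obtained by down-weighting at most $\lambda$ examples of the dataset $S$. Suppose it can be covered by $(D/\eta)^k$ balls of radius $\eta$. With probability $1-\beta$, our $(\epsilon,\delta)$-DP algorithm returns a point within $\gamma$ of $\mathcal W_\lambda(S)$, for

$$\lambda=O\!\left(\frac{k^2\log(pkD/\gamma)+k\log(1/(\delta\beta))}{\epsilon}\right).\tag{1}$$

The second term is necessary. If the set is only close to being $k$-dimensional, then for Lipschitz learners the usual factor $\sqrt p$ multiplies only the residual.

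**Low-rank gradients.** Suppose the per-example gradients span at most $k$ dimensions at each parameter, with no restriction on how the span moves. For convex losses we release the regularized minimizer with $\tilde O(k^2/\epsilon)$ examples down-weighted. For non-convex losses we give a variant that splits the data into $\tilde O(k^2/\epsilon)$ batches. It applies to any Lipschitz learner whose outputs have topological dimension at most $k$.

**Private learning from global stability.** Suppose a learner outputs one fixed accurate hypothesis with probability $1/k$, given $n_0$ examples. We obtain a private learner that uses $\tilde O(k^2\log n_0/(\alpha\epsilon))$ examples. The reduction of Bun, Livni and Moran (2020) uses at least $kn_0/\epsilon$.

**Related work.** Song et al. (2020) and Kairouz et al. (2020) prove rank-dependent bounds when the gradients stay in a fixed subspace. Singhal and Steinke (2021) privately recover an unknown linear subspace. Gaucher et al. (2026) show that small effective dimension does not remove the dependence on $p$ when the covariance is unknown.

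Among black-box methods, subsample-and-aggregate (Nissim et al., 2007) needs the models trained on different batches to be close, and it pays $\sqrt p$. The inverse sensitivity mechanism (Asi and Duchi, 2020) pays $p$, and its guarantee allows adversarial insertions. Guarantees that involve only deletions are known for real-valued functions (Fang et al., 2022; Linder et al., 2025; Steinke and Steinke, 2025). Applied coordinatewise, they return a point in the bounding box of $\mathcal W_\lambda(S)$. To our knowledge, landing on the set itself is new even for $k=p$.

In PAC learning, private sample complexity is nearly linear in the Littlestone dimension (Moran and Yan, 2026). It is not bounded by a polynomial in the VC dimension and the iterated logarithm of the Littlestone dimension (Stemmer and Tsfadia, 2026). Our bound is in terms of global stability instead.

We borrow several ideas. Theorem 2 adapts the topological centerpoint theorem of Karasev (2012) to sparse down-weightings and approximate dimension, using graph decomposition in the style of Linial and Saks (1993). Our score follows the deletion-based works above, and it generalizes the Tukey depth used by Beimel et al. (2019). The sampling step is a truncated exponential mechanism (McSherry and Talwar, 2007; Durfee and Rogers, 2019; Brown et al., 2021). Chase et al. (2024) used the Borsuk–Ulam theorem to prove limits on stability, whereas we use it for an upper bound.

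## 2 Preliminaries

A dataset is a tuple $S=(z_1,\dots,z_n)$. A *learner* $\Phi$ maps $S$ and weights $u\in[0,1]^n$ to a model $\Phi_S(u)\in\mathbb R^p$. We require that $\Phi_S(u)$ not depend on $z_i$ when $u_i=0$. The coins of a randomized learner are fixed in advance, independently of the data.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r$ for the ball of radius $r$, and $\mathrm{vol}$ for Lebesgue measure. Define

$$\mathcal U_\lambda=\{u\in[0,1]^n:\ u_i<1\text{ for at most }\lambda\text{ indices}\},\qquad \mathcal W_\lambda(S)=\Phi_S(\mathcal U_\lambda).$$

Throughout, $\lambda<n$, $0<\epsilon\le1$, $0<\delta\le\epsilon/2$ and $0<\beta<1$. We put

$$t(N)=\Big\lceil\tfrac4\epsilon\ln\tfrac{7N}{\delta\beta}\Big\rceil.$$

Lipschitz constants of learners refer to the $\ell_1$ norm on weights. Logarithms inside $O(\cdot)$ are taken to be at least 1.

**Definition 1 (Differential privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one entry.

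Our accuracy analysis makes two assumptions. They concern only the dataset at hand, and privacy requires neither.

**Assumption 1.** $\Phi_S$ is continuous on $\mathcal U_\lambda$.

**Assumption 2.** $\mathcal W_\lambda(S)$ is covered by at most $N$ closed balls of radius $\eta>0$, where $N\ge3$.

Assumption 1 holds for any number of steps of gradient descent or SGD on a weighted loss with continuous gradients, convex or not. In Assumption 2 the centers of the balls are unknown and may depend on $S$.

## 3 Private Reweighted Training

Fix a family of weights $\mathcal U\subseteq[0,1]^n\setminus\{0\}$ and a radius $r$. A set $R\subseteq[n]$ *blocks* $y\in\mathbb R^p$ if no $u\in\mathcal U$ that vanishes on $R$ satisfies $\|y-\Phi_S(u)\|<r$. The *depth* of $y$ is

$$\mathrm{dep}_S(y)=\min\{|R|:\ R\text{ blocks }y\}.$$

Depth is measurable because open neighborhoods of arbitrary sets are open.

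> **Algorithm 1: Private Reweighted Training (PRT)**
>
> **Input:** dataset $S$, learner $\Phi$, family $\mathcal U$, radius $r$, number $N$.
>
> 1. Set $V=2N\,\mathrm{vol}(\mathbb B_r)$.
> 2. Let $\theta$ be the least integer $j\ge0$ with $\mathrm{vol}\{\mathrm{dep}_S>j\}\le V$.
> 3. Set $s(y)=\max\{\mathrm{dep}_S(y)-\theta,\,0\}$.
> 4. Put mass $Ve^{\epsilon/2}/\delta$ on a failure symbol $\bot$ and density $e^{\epsilon s(y)/4}$ on $\{s>0\}$. Normalize and sample.

**Theorem 1 (Privacy).** *For all $\Phi,\mathcal U,r,N$, PRT is $(\epsilon,\delta)$-DP. Every output other than $\bot$ lies within distance $r$ of $\Phi_S(\mathcal U)$.*

Thus a failed assumption can make PRT abstain, but cannot make it leak or return a spurious model. It remains to show that points of large depth exist.

### 3.1 Central Model Identification

**Theorem 2 (Central Model).** *Let $m,t$ be positive integers with $mt\le\lambda$, and put $\Delta=10\eta N^{1/m}\ln N$. Under Assumptions 1 and 2, there is $w^*\in\mathbb R^p$ with the following property. For every $R\subseteq[n]$ with $|R|\le t$, some $u\in\mathcal U_\lambda$ vanishes on $R$ and satisfies $\|\Phi_S(u)-w^*\|\le\Delta$.*

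The bound does not involve the sensitivity of the learner. Removing one example may move the model arbitrarily far, and the theorem says that reweighting a few others brings it back to $w^*$.

The proof encodes weightings by polynomials of degree $mt$, whose roots are the deleted examples. If every region of $\mathcal W_\lambda(S)$ had a small blocking set, evaluating the polynomial on these sets would give a nowhere-zero odd map $\mathbb S^{mt}\to\mathbb R^{mt}$. No such map exists.

### 3.2 Accuracy Analysis

**Theorem 3 (Continuous Learners).** *Let $m\ge1$ be an integer, $\lambda=m\,t(N)$ and $\Delta=10\eta N^{1/m}\ln N$. Under Assumptions 1 and 2, PRT with $\mathcal U=\mathcal U_\lambda$ and $r=4p\Delta$ outputs a point within $r$ of $\mathcal W_\lambda(S)$ with probability at least $1-\beta$. If $\Phi_S$ is $L$-Lipschitz on $\mathcal U_\lambda$, the same holds with*

$$r=13\Delta\sqrt{p\,\lambda\ln(n+np\lambda L/\Delta)}.$$

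Taking $m=\lceil\ln N\rceil$ gives $\Delta=O(\eta\log N)$. So the ambient dimension multiplies only the resolution $\eta$. For a $k$-dimensional set, $\eta$ can be made polynomially small at logarithmic cost.

**Corollary 4 ($k$-Dimensional Outputs).** *For every integer $k\ge1$ and $0<\gamma\le D$, there are a $\lambda$ satisfying (1) and an $(\epsilon,\delta)$-DP algorithm with the following guarantee. Suppose Assumption 1 holds and $\mathcal W_\lambda(S)$ is covered by $(D/\eta)^k$ balls of radius $\eta$ for all $\eta\le D/3$. Then with probability at least $1-\beta$ the output is within $\gamma$ of $\mathcal W_\lambda(S)$.*

Any guarantee of the non-private learner that survives down-weighting $\lambda$ examples and a perturbation of size $\gamma$ therefore passes to the private output. The data are not split, and no foreign examples are inserted. With $k=p$, the corollary applies to every bounded continuous estimator.

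### 3.3 Low-Rank Gradients

Say that $S$ has *gradient rank at most $k$* if, for every $w$, the vectors $\nabla\ell(w,z_1),\dots,\nabla\ell(w,z_n)$ span at most $k$ dimensions. This is the empirical form of the rank condition in the convex analysis of Zhou et al. (2020). The span may change arbitrarily with $w$.

**Theorem 5 (Convex and Low-Rank).** *Let $\ell(\cdot,z)$ be convex and differentiable, let $\mu>0$ and $0<\gamma\le G/\mu$, and put*

$$\Phi_S(u)=\arg\min_w\ \frac1n\sum_iu_i\ell(w,z_i)+\frac\mu2\|w\|^2.$$

*There is an $(\epsilon,\delta)$-DP algorithm with the following guarantee. If $S$ has gradient rank at most $k$ and gradients of norm at most $G$, then with probability at least $1-\beta$ the output is within $\gamma$ of $\mathcal W_\lambda(S)$, where*

$$\lambda=O\!\left(\frac{k^2\log(npG/(\mu\gamma))+k\log(1/(\delta\beta))}{\epsilon}\right).$$

There is no public data, eigen-gap or smoothness constant, and $G$ and $\mu$ appear only in a logarithm. For example, suppose $\ell\ge0$ and some $w^\circ$ has zero empirical loss. The total loss of the output on the untouched examples is then at most $n(\mu\|w^\circ\|^2/2+G\gamma)$, which can be made inverse-polynomially small at logarithmic cost. The theorem does not aim at worst-case Lipschitz risk, where its factor $k^2$ is worse than the known dependence for generalized linear problems.

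Without convexity we have no bound on the covering number. We can do without one by splitting the data. Divide $S$ into $B$ batches of size $\lfloor n/B\rfloor\ge1$, and give leftover examples weight zero. For $v$ in the probability simplex $\Sigma_B$, let $u(v)$ give weight $v_b$ to each example of batch $b$. Put $\Psi(v)=\Phi_S(u(v))$.

**Theorem 6 (Topological Dimension).** *For some*

$$B=O\!\left(\frac{k^2\log(pkL/(\gamma\epsilon))+k\log(1/(\delta\beta))}{\epsilon}\right),\qquad L\ge\gamma,$$

*there is an $(\epsilon,\delta)$-DP algorithm with the following guarantee. If $\Psi$ is $L$-Lipschitz and $\Psi(\Sigma_B)$ has topological dimension at most $k$, then with probability at least $1-\beta$ the output is within $\gamma$ of $\Psi(\Sigma_B)$.*

*The dimension condition holds if the loss and regularizer are $C^\infty$, $S$ has gradient rank at most $k$, and each $\Psi(v)$ is a stationary point of the weighted regularized risk with invertible Hessian.*

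This is a form of subsample-and-aggregate that never averages models. The models of different batches may be far apart, and the output is still close to a model trained on a mixture of batches.

### 3.4 Private Learning from Global Stability

Let $\mathcal H$ be a concept class and $A$ a learner with countable range that takes $n_0$ examples. Following Bun et al. (2020), call $A$ *$(k,\alpha)$-globally stable* if every realizable distribution $P$ has a hypothesis $h$ with $\mathrm{err}_P(h)\le\alpha$ and $\Pr_{S\sim P^{n_0}}[A(S)=h]\ge1/k$.

**Theorem 7 (Global Stability).** *If $\mathcal H$ has such a learner, then it has an $(\epsilon,\delta)$-DP learner that reaches error $4\alpha$ with probability $1-\beta$ from $O(B\log(B/\beta)/\alpha)$ examples, where*

$$B=O\!\left(\frac{k^2\log(kn_0/\epsilon)+k\log(1/(\delta\beta))}{\epsilon}\right).$$

The standard reduction runs $A$ on many disjoint samples of size $n_0$. Theorem 7 simulates $A$ on mixtures of small batches. A stable learner with exponential sample complexity and polynomial $k$ thus gives a private learner with polynomial sample complexity.

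## 4 Lower Bounds

**Theorem 8 (Number of Down-Weighted Examples).** *Let $\delta\le\epsilon/(8e)$, $s=\lfloor\frac1\epsilon\ln\frac{\epsilon}{8\delta}\rfloor$, $p=k\lceil\log_2(\epsilon/\delta)\rceil$ and $n\ge ks$. Let $\Phi_S(u)=\sum_iu_iz_i$ for $z_i\in\{-1,0,1\}^p$. Suppose that on every $S$ spanning at most $k$ dimensions, an $(\epsilon,\delta)$-DP algorithm outputs a point at distance less than 1 from $\mathcal W_\lambda(S)$ with probability at least $1/2$. Then $\lambda\ge ks/2$.*

The hard instances satisfy Corollary 4 with $D=3s\sqrt p$. Hence (1) is optimal up to a constant once $\delta$ is small enough in terms of $k$ and $\epsilon$.

**Continuity cannot be dropped.** Let $\Phi$ return the lexicographically largest example of positive weight. Then $\mathcal W_\lambda(S)$ has at most $\lambda+1$ points. For uniformly random examples in $\{\pm1\}^p$, a private output is at distance less than 1 from one of them with probability at most $n(e^\epsilon2^{-p}+\delta)$.

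**The factor $\sqrt p$ in Theorem 3 cannot be dropped.** The weighted sum of unit vectors satisfies Assumption 2 with a single ball of radius $\lambda$. Privately estimating the sum requires error $\Omega(\sqrt p/\epsilon)$ when $n\ge\sqrt p/\epsilon$ and $\delta=o(1/n)$ (Bassily et al., 2014).

## 5 Conclusion and Future Work

For a continuous learner, the cost of privacy is governed by the dimension of the set of models it can produce on the actual data. That set need not be linear, public or known.

The results have three limitations. First, computing depth requires a search over exponentially many weightings, so efficient versions remain open. Second, for moderate $\delta$ there is a gap between $k$ and $k^2$. Third, we have not tested how well deep networks satisfy Assumption 2, or how robust they are to adversarially chosen deletions.

## Appendix A. Private Selection: Proof of Theorem 1

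We state the selection step for a general measure, since Theorem 7 uses it with counting measure.

**Lemma 1.** *Let $\nu$ be a measure, and let $\mathrm{dep}_S$ be a bounded, measurable function with values in $\{0,1,2,\dots\}$. Run steps 2–4 of Algorithm 1 with $\nu$ in place of $\mathrm{vol}$ and any $V>0$.*

*(a) If $|\mathrm{dep}_S-\mathrm{dep}_{S'}|\le1$ everywhere, the two output laws satisfy the inequality in Definition 1.*

*(b) If $\nu\{\mathrm{dep}_S>0\}\le V$ and $\nu\{\mathrm{dep}_S\ge t\}\ge V_0>0$ for some $t\ge1$, then $\Pr[\bot]\le Ve^{\epsilon/2}/(\delta V_0e^{\epsilon t/4})$.*

*Proof.* (a) Primes refer to $S'$. Since $\{\mathrm{dep}_{S'}>\theta+1\}\subseteq\{\mathrm{dep}_S>\theta\}$, we have $\theta'\le\theta+1$. By symmetry $|\theta-\theta'|\le1$, so $|s-s'|\le2$.

Let $\rho,\rho'$ be the unnormalized measures and $Z,Z'$ their total masses. Let $Z_\bot=Ve^{\epsilon/2}/\delta$. Where both scores are positive, the densities differ by a factor of at most $e^{\epsilon/2}$. The set $\{s>0,\ s'=0\}$ has $\nu$-measure at most $V$, and $s\le2$ on it, so its $\rho$-mass is at most $\delta Z_\bot$. Hence, for every event $E$,

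$$\rho(E)\le e^{\epsilon/2}\rho'(E)+\delta Z_\bot.$$

Exchanging $S$ and $S'$ and using $1+\delta\le e^{\epsilon/2}$ gives

$$Z'\le Z_\bot+\delta Z_\bot+e^{\epsilon/2}(Z-Z_\bot)\le e^{\epsilon/2}Z.$$

Therefore $\rho(E)/Z\le e^\epsilon\rho'(E)/Z'+\delta$.

(b) Here $\theta=0$, so $Z\ge V_0e^{\epsilon t/4}$. ∎

**Proof of Theorem 1.** Let $S$ and $S'$ differ in entry $i$. The maps $\Phi_S$ and $\Phi_{S'}$ agree when $u_i=0$. So if $R$ blocks $y$ for $S$, then $R\cup\{i\}$ blocks $y$ for $S'$. Depth thus changes by at most one, and Lemma 1(a) applies. An output $y\ne\bot$ has positive depth, so the empty set does not block it. This is the second claim. ∎

## Appendix B. Central Models: Proofs for Section 3.1

The Borsuk–Ulam theorem states that every continuous odd map $\mathbb S^d\to\mathbb R^d$ has a zero. To use it, we first turn Assumption 2 into a cover of low multiplicity.

**Lemma 2.** *Under Assumption 2, $\mathcal W_\lambda(S)$ has a finite open cover $\mathcal O_1\cup\dots\cup\mathcal O_m$ such that the sets in each $\mathcal O_j$ are pairwise disjoint and each set lies in a ball of radius $\Delta=10\eta N^{1/m}\ln N$.*

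*Proof.* Enlarge the covering balls to open balls of radius $2\eta$, and form their intersection graph. Put $x=N^{-1/m}$. We process the vertices in phases, starting with all of them.

Within a phase, pick a remaining vertex as a root. Let $K_i$ be the ball of radius $i$ around it in the graph induced on the remaining vertices. Take the least $i$ with $|K_{i+1}|\le(1+x)|K_i|$. Then $(1+x)^i\le N$, so $i\le(2\ln N)/x$. Make $K_i$ a cluster, defer $K_{i+1}\setminus K_i$ to the next phase, and remove $K_{i+1}$. Repeat until no vertex remains.

Clusters from one phase are non-adjacent. A nonempty phase defers less than an $x$ fraction of its vertices. After $m$ phases fewer than $x^mN=1$ vertices are left, so every vertex is in a cluster.

For each cluster of phase $j$, put the union of its balls in $\mathcal O_j$. Adjacent centers are less than $4\eta$ apart. This union is therefore within $8\eta N^{1/m}\ln N+2\eta\le\Delta$ of the center of the root. ∎

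**Proof of Theorem 2.** Let $d=mt$, so $d\le\lambda<n$. Identify $\mathbb S^d$ with the real polynomials $q$ of degree at most $d$ whose coefficient vector has norm one.

Let $\tau(q)$ be the $(d+1)$-st smallest of $|q(1)|,\dots,|q(n)|$. It is continuous in $q$, and it is positive because $q$ has at most $d$ roots. Define

$$u_i(q)=\min\{1,\ |q(i)|/\tau(q)\}.$$

The map $q\mapsto u(q)$ is continuous and even. At most $d$ coordinates are below one, so $u(q)\in\mathcal U_\lambda$. Also, $u_i(q)=0$ exactly when $q(i)=0$.

Suppose the theorem fails, and take the cover from Lemma 2. Each set $O$ of the cover lies in a ball of radius $\Delta$, whose center cannot serve as $w^*$. So there is $R_O\subseteq[n]$ with $|R_O|\le t$ such that

$$\text{no }u\in\mathcal U_\lambda\text{ vanishing on }R_O\text{ has }\Phi_S(u)\in O.\tag{2}$$

Enlarging $R_O$ preserves (2), so assume $|R_O|=t$. For $j=1,\dots,m$ define

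$$F_j(q)=\sum_{O\in\mathcal O_j}\mathrm{dist}\big(\Phi_S(u(q)),\ \mathbb R^p\setminus O\big)\cdot\big(q(i)\big)_{i\in R_O}\ \in\mathbb R^t.$$

By Assumption 1, $F=(F_1,\dots,F_m)$ is a continuous map $\mathbb S^d\to\mathbb R^d$. It is odd, so $F(q)=0$ for some $q$.

The model $\Phi_S(u(q))$ lies in some $O\in\mathcal O_j$, and in no other member of $\mathcal O_j$. Hence $F_j(q)$ is a positive multiple of $(q(i))_{i\in R_O}$. It follows that $q$, and therefore $u(q)$, vanishes on $R_O$. This contradicts (2). ∎

## Appendix C. Proofs for Section 3.2

**Lemma 3.** *For $1\le s\le n$ and $\xi>0$, the vectors in $[0,1]^n$ with at most $s$ nonzero coordinates can be partitioned into at most $(n(1+s/\xi))^s$ sets of $\ell_1$-diameter at most $\xi$.*

*Proof.* Choose $s$ coordinates containing the support, and cut each of their ranges into $\lceil s/\xi\rceil$ equal intervals. ∎

For a bounded set $K\subset\mathbb R^p$, let $\omega(K)=\mathbb E\sup_{x\in K\cup\{0\}}\langle\sigma,x\rangle$, where $\sigma$ is uniform on the unit sphere.

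**Lemma 4.** *Suppose all points of $K$ have norm at most $\Delta>0$, and $r\ge\max\{4p\,\omega(K),\,2\sqrt p\,\Delta\}$. Then the open balls of radius $r$ centered in $K$ have a union of volume at most $2\,\mathrm{vol}(\mathbb B_r)$. If $K$ is finite, their intersection has volume at least $\frac12\mathrm{vol}(\mathbb B_r)$.*

*Proof.* Urysohn's inequality (Schneider, 2014) states that every convex body $C$ satisfies $\mathrm{vol}(C)\le\mathrm{vol}(\mathbb B_1)(\mathbb E\sup_{x\in C}\langle\sigma,x\rangle)^p$. Apply it to the closure of $\mathrm{conv}(K\cup\{0\})+\mathbb B_r$. The union then has volume at most $\mathrm{vol}(\mathbb B_r)(1+\frac1{4p})^p\le2\,\mathrm{vol}(\mathbb B_r)$.

For the intersection, let $g(\sigma)=\sup_{x\in K\cup\{0\}}\langle-\sigma,x\rangle$. For $a\ge0$ and $x\in K$,

$$\|a\sigma-x\|^2\le(a+g(\sigma))^2+\Delta^2.$$

So the intersection contains $a\sigma$ whenever $0\le a<\sqrt{r^2-\Delta^2}-g(\sigma)$. By polar coordinates and Jensen's inequality, its volume is at least

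$$\mathrm{vol}(\mathbb B_1)\Big(r-\frac{\Delta^2}{r}-\omega(K)\Big)^p\ge\mathrm{vol}(\mathbb B_r)\Big(1-\frac1{2p}\Big)^p\ge\frac12\mathrm{vol}(\mathbb B_r).\qquad∎$$

**Proof of Theorem 3.** Let $K$ be a translate of a subset of $\mathcal W_\lambda(S)$ whose points have norm at most $\Delta$. We first check that Lemma 4 applies to every such $K$. For $r=4p\Delta$ this follows from $\omega(K)\le\Delta$.

In the Lipschitz case, apply Lemma 3 to the vectors $\mathbf 1-u$, with $\xi=\Delta/(pL)$. This splits $K$ into at most $M=(n+np\lambda L/\Delta)^\lambda$ sets of diameter at most $\Delta/p$. Choose one point from each. Since $\mathbb Ee^{a\langle\sigma,x\rangle}\le e^{a^2\|x\|^2/(2p)}$, the sub-Gaussian maximal inequality gives

$$\omega(K)\le\Delta\sqrt{2\ln(M+1)/p}+\Delta/p.$$

As $M\ge2$, we get $4p\,\omega(K)\le8\Delta\sqrt{p\ln M}+4\Delta\le13\Delta\sqrt{p\ln M}=r$. Also $r\ge2\sqrt p\,\Delta$.

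The set $\{\mathrm{dep}_S>0\}$ is the open $r$-neighborhood of $\mathcal W_\lambda(S)$. Apply Lemma 4 to the part of $\mathcal W_\lambda(S)$ in each covering ball, noting that $\eta\le\Delta$. This gives

$$\mathrm{vol}\{\mathrm{dep}_S>0\}\le2N\,\mathrm{vol}(\mathbb B_r)=V.$$

Let $t=t(N)$. For each $R$ with $|R|\le t$, Theorem 2 gives a model $w_R$ within $\Delta$ of $w^*$ whose weights vanish on $R$. A point at distance less than $r$ from every $w_R$ has depth greater than $t$. By Lemma 4, these points have volume at least $\frac12\mathrm{vol}(\mathbb B_r)$. Lemma 1(b) now yields

$$\Pr[\bot]\le\frac{4N\sqrt e}{\delta e^{\epsilon t/4}}\le\beta.$$

Theorem 1 completes the proof. ∎

**Proof of Corollary 4.** Put $X=160pkD/\gamma$, and take $\eta=D/X^4$, $N=X^{4k}$ and $m=2k$. Then $\Delta=40kD(\ln X)/X^2\le40kD/X$, so $r=4p\Delta\le\gamma$. The value $\lambda=2k\,t(N)$ satisfies (1). Apply Theorems 1 and 3. ∎

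## Appendix D. Proofs for Sections 3.3 and 3.4

**Proof of Theorem 5.** A $\mu$-strongly convex function $f$ satisfies $\|w-\arg\min f\|\le\|\nabla f(w)\|/\mu$. Hence $\Phi_S$ is $G/(n\mu)$-Lipschitz, which gives Assumption 1. Also $\|\Phi_S(u)\|\le G/\mu$.

Let $D=2n(k+1)G/\mu$. We claim that for $\eta\le D$, the whole range of $\Phi_S$ is covered by $(D/\eta)^{k+1}$ balls of radius $\eta$. One ball suffices when $\eta\ge G/\mu$. Otherwise put $h=\mu\eta/((k+1)G)<1$.

Fix $w=\Phi_S(u)$ and let $g_i=\nabla\ell(w,z_i)$. The vector $-\mu w=\frac1n\sum_iu_ig_i$ lies in $\mathrm{conv}\{0,g_1,\dots,g_n\}$, which has dimension at most $k$. By Carathéodory's theorem, there are $k+1$ indices $i_j$ and coefficients $c_j\in[0,1]$ with

$$\mu w+\sum_{j=1}^{k+1}c_jg_{i_j}=0.$$

Round each $c_j$ down to a multiple $c_j'$ of $h$. The function $\sum_jc_j'\ell(\cdot,z_{i_j})+\frac\mu2\|\cdot\|^2$ has gradient of norm at most $(k+1)hG=\mu\eta$ at $w$. So $w$ is within $\eta$ of its minimizer.

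There are at most $(2n/h)^{k+1}=(D/\eta)^{k+1}$ such functions, which proves the claim. Apply Corollary 4 with dimension $k+1$. ∎

The next two proofs use the topological Tverberg theorem (Bárány et al., 1981). It states that if $q$ is prime, every continuous map into $\mathbb R^d$ from a simplex with at least $(q-1)(d+1)+1$ vertices sends some $q$ points with pairwise disjoint supports to the same value.

**Lemma 5.** *Let $q\ge2t$ be prime, $B=(d+1)q$, and $f:\Sigma_B\to\mathbb R^d$ continuous. Then there are $t$ points with the same image under $f$ whose supports are pairwise disjoint and have size at most $2(d+1)$.*

*Proof.* Among the $q$ disjoint supports given by the theorem, fewer than $q/2$ can have size greater than $2(d+1)$. ∎

By Bertrand's postulate we can always take $q\le4t$.

**Proof of Theorem 6.** Put $s=4k+4$. For a positive integer $t$, let

$$N=\big(8(k+1)t\,(1+2psL/\gamma)\big)^s.$$

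Choose the least $t$ with $t\ge t(N)$. For $a\ge1$ and $b\ge0$, every $x\ge2b+2a\ln(2a)$ satisfies $x\ge a\ln x+b$. Therefore

$$t=O\!\left(\frac{k\log(pkL/(\gamma\epsilon))+\log(1/(\delta\beta))}{\epsilon}\right).$$

Take a prime $q\in[2t,4t]$ and $B=(2k+2)q$. Run PRT with this $N$, with $r=\gamma$, and with $\mathcal U=\{u(v):v\in\Sigma_B,\ |\mathrm{supp}\,v|\le s\}$. Privacy follows from Theorem 1.

By Lemma 3, $\Phi_S(\mathcal U)$ is covered by $N$ balls of radius $\gamma/(2p)$. Hence

$$\mathrm{vol}\{\mathrm{dep}_S>0\}\le N\big(1+\tfrac1{2p}\big)^p\mathrm{vol}(\mathbb B_\gamma)\le V.$$

By the Menger–Nöbeling theorem, a compact metric space of dimension at most $k$ embeds in $\mathbb R^{2k+1}$ (Hurewicz and Wallman, 1941). Compose $\Psi$ with such an embedding and apply Lemma 5. We obtain a model $w^*$ produced by $t$ members of $\mathcal U$ with pairwise disjoint supports.

A set of fewer than $t$ examples misses one of these supports. So every point at distance less than $\gamma$ from $w^*$ has depth at least $t$. Lemma 1(b) gives $\Pr[\bot]\le\beta$.

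For the last statement, let $\hat L_b$ be the total loss on batch $b$. By continuity and the implicit function theorem, $\Psi$ agrees near each point of $\Sigma_B$ with a $C^\infty$ map. The partial derivatives of this map are multiples of $H^{-1}\nabla\hat L_b(w)$, where $H$ is the Hessian at the stationary point $w$. Its differential thus has rank at most $k$.

A $C^\infty$ map of rank at most $k$ has an image of Hausdorff dimension at most $k$ (Federer, 1969, Theorem 3.4.3). Finitely many such neighborhoods cover $\Sigma_B$. Finally, topological dimension is at most Hausdorff dimension (Hurewicz and Wallman, 1941, Chapter VII). ∎

**Proof of Theorem 7.** We may take $k$ to be an integer. For a positive integer $t$, fix a prime $q\in[2t,4t]$ and put

$$B=(4k+1)q,\qquad s=8k+2,\qquad N=4k\big(B(1+4kn_0s)\big)^s,\qquad \delta'=\min\Big\{\delta,\frac{\beta}{3B}\Big\}.$$

Choose the least $t$ with $e^{\epsilon t/4}\ge5N/(\delta'\beta)$. As in the previous proof, $B$ then has the stated order. Draw $B$ batches of size $b=\lceil\frac2\alpha\ln\frac{9B}\beta\rceil$.

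*The learner.* For $v\in\Sigma_B$, let $P_v$ be the corresponding mixture of the empirical distributions of the batches. Let $\pi_v(h)$ be the probability that $A$ outputs $h$ on a sample from $P_v^{n_0}$. Then $|\pi_v(h)-\pi_{v'}(h)|\le n_0\|v-v'\|_1$.

Say that $v$ *endorses* $h$ if $\pi_v(h)>1/(2k)$ and $\mathrm{err}_{P_v}(h)<2\alpha$. Let $\mathrm{dep}(h)$ be the least size of a set $R\subseteq[B]$ that meets the support of every endorsing $v$ with $|\mathrm{supp}\,v|\le s$. Run the selection of Lemma 1 with counting measure, $V=N$ and parameter $\delta'$. Replacing a whole batch changes depth by at most one. The learner is therefore $(\epsilon,\delta')$-DP, even under replacement of a batch.

*Few hypotheses have positive depth.* Apply Lemma 3 to the $s$-sparse points of $\Sigma_B$ with $\xi=1/(4kn_0)$, and choose a representative of each part. A hypothesis of positive depth has $\pi_v(h)>1/(4k)$ at some representative. Each representative has fewer than $4k$ such hypotheses, so there are at most $N$ in all. The same argument with $s=B$ shows that only finitely many hypotheses are endorsed by any $v\in\Sigma_B$.

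*One hypothesis has large depth.* Define a continuous map into a finite-dimensional space by

$$f(v)_h=\Big(\pi_v(h)-\frac1{2k}\Big)_+\big(2\alpha-\mathrm{err}_{P_v}(h)\big)_+.$$

Its support is the set of hypotheses that $v$ endorses, so it has fewer than $2k$ nonzero coordinates. When the data are realizable, so is $P_v$, and global stability gives $f(v)\ne0$.

A Vandermonde matrix with $4k$ rows and distinct nodes is injective on $2k$-sparse vectors. Compose $f$ with it and apply Lemma 5 with $d=4k$. We obtain $t$ mixtures with disjoint supports of size at most $s$ and the same value of $f$. They endorse a common hypothesis, which therefore has depth at least $t$. Lemma 1(b) gives $\Pr[\bot]\le\beta/3$.

*Generalization.* An output $h\ne\bot$ is endorsed by some mixture, so its empirical error on some batch is below $2\alpha$. Let $E_j$ be the event that $h\ne\bot$ has error below $2\alpha$ on batch $j$ and population error above $4\alpha$.

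Suppose the learner is given an independent copy of batch $j$ in place of the original. Its output is then independent of the original batch, and a Chernoff bound shows that this event has probability at most $e^{-\alpha b/2}$. Privacy under batch replacement gives

$$\Pr[E_j]\le e^\epsilon e^{-\alpha b/2}+\delta'\le\frac{2\beta}{3B}.$$

A union bound over $\bot$ and the $B$ batches completes the proof. ∎

## Appendix E. Proof for Section 4

**Proof of Theorem 8.** Split the coordinates into $k$ blocks of size $b=\lceil\log_2(\epsilon/\delta)\rceil$. For each block $j$, draw an independent uniform sign vector $x_j$ supported on that block. Let $S$ contain $s$ copies of each $x_j$, padded with zero vectors.

Suppose $\lambda<ks/2$, and let $u\in\mathcal U_\lambda$. For more than $k/2$ blocks, some copy of $x_j$ keeps weight one. On each such block, $\Phi_S(u)$ equals $cx_j$ for some $c\ge1$. Any point at distance less than 1 from $\Phi_S(u)$ has the sign pattern of $x_j$ there. So the expected number of blocks whose signs the output recovers exceeds $k/4$.

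If the $s$ copies of $x_j$ are replaced by zeros, the output is independent of $x_j$. By group privacy, block $j$ is recovered with probability at most

$$e^{\epsilon s}2^{-b}+\delta\,\frac{e^{\epsilon s}-1}{e^\epsilon-1}\le\frac{2\delta e^{\epsilon s}}{\epsilon}\le\frac14.$$

The expected number of recovered blocks is thus at most $k/4$, a contradiction. ∎
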